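# Perpetual Flight without Twisting: A Sharp Factor of Two for Static Suspension on Ordered Cables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three or more carriers that never stop can hold a cable-suspended rigid load still. This work asks how much room they need if their cables must not pass through one another. We consider straight cables that rise more steeply than any line joining two hooks. Seen from above, the hooks are distinct and surround the center of mass. Let $R$ be the tightest turning radius of the ground tracks, $\kappa$ the ratio of the largest to the smallest ground speed, and $\rho$ the largest horizontal distance of a carrier from its hook. If contact is ignored, the infimum of $\kappa\rho/R$ is $1$. If the cables are *ordered*, meaning that each pair never converges along some fixed horizontal direction, we prove that it is exactly $2$, for every such load and every $n\ge3$. The result has two parts: (1) a lower bound valid for arbitrary tensions, altitudes and cable lengths, and (2) an explicit internal-force law that approaches it on sufficiently long cables of suitable fixed lengths. Even cables that merely never touch require $\kappa\rho\ge(3/2+1/\pi)R-10D$, where $D$ is the horizontal diameter of the hook set. Finally, for hooks at a common height, every cyclic nullspace trajectory makes two cables collide once they are long enough.

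## I. Introduction

Teams of aerial vehicles can control the full pose of a rigid load through cables [2]. Fixed-wing aircraft are attractive carriers because of their endurance [3], but they must keep moving. A point-mass load can be lifted by vehicles that circle around it [4], [5]. If instead a rigid load has to keep its attitude, such a carousel winds the cables around one another.

Non-stop flight above a static rigid load was shown to be possible with three carriers in [6]. Gabellieri, Shen, Paolucci and Franchi [1] solved the problem for every $n\ge3$ by driving sinusoidal internal forces along a Hamiltonian cycle of the attachment points. Later works describe the whole manifold of admissible forces [7], close the loop on the load pose [8], and obtain level flight with winches [9]. None of these formulations forbids two cables to intersect, and [9] lists curvature constraints and collisions as outside its scope. Interference has been studied for cable robots [10] and for multirotor teams [11], but those systems are free to stop.

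The issue appears with scale. An airplane flying at 15 m/s with a $30^\circ$ bank turns on a radius of about 40 m, whereas the hooks may be 1 m apart. We therefore ask: *can the carriers fly turns much wider than the load without their cables meeting, and how much airspace does this take?*

We answer under two standing assumptions, stated in Sec. II: the hooks surround the center of mass in top view, and the cables are steeper than the hook-to-hook lines. With $R,\kappa,\rho,D$ as in the abstract, the contributions are the following.

- Every flight with ordered cables has $\kappa\rho\ge2R$. Every flight whose cables never touch has $\kappa\rho\ge1.818R-10D$. Adding carriers, varying the tensions, using winches or mixing the senses of rotation cannot beat these bounds.
- On sufficiently long fixed-length cables, a closed-form law gives ordered flights with any prescribed $R$ and with $(\kappa,\rho/R)$ arbitrarily close to $(1,2)$. For an even number of uniformly spaced hooks on a horizontal circle, $(1,2)$ is attained.
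- For hooks at a common height, the orbits of [1] cannot be enlarged indefinitely, whatever the cycle, coloring, amplitude or frequency.

The factor two does not grow with $n$. By comparison, giving each carrier its own disc of radius $R$ on a common level takes an airspace of radius at least $\sqrt n\,R$. For cables that merely never touch, we do not determine the exact constant. For $R\gg D$ it lies between $1.818$ and $2$.

Sec. II states the problem, and Sec. III proves the bounds and derives the design. Sec. IV gives the algorithm, the comparison with [1] and the uniformly attached case. Sec. V evaluates an example, and Sec. VI concludes.

## II. Problem Statement

### A. Kinematics

The load is at rest with its center of mass at the origin. We identify the horizontal plane with $\mathbb R^2=\mathbb C$ and write $u\times v=u_1v_2-u_2v_1$. The $i$-th hook has horizontal position $b_i$ and height $h_i$. A double index on a vector or matrix denotes a difference unless otherwise defined, as in $b_{ij}=b_i-b_j$.

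**Assumption 1.** The points $b_1,\dots,b_n$ are distinct, and the origin lies in the interior of their convex hull.

Set
$$D=\max_{i\ne j}|b_{ij}|,\qquad \Gamma=\max_{i\ne j}\frac{|h_i-h_j|}{|b_{ij}|}.$$
The $i$-th carrier is at $(b_i+u_i(t),\,h_i+z_i(t))$. As in [1], its cable is the straight massless segment joining it to its hook. The length $L_i=(|u_i|^2+z_i^2)^{1/2}$ may vary in our lower bounds and is constant in all our constructions.

**Assumption 2.** At all times, $z_i>\Gamma|u_i|$ for every $i$.

For hooks at a common height, this only says that the carriers fly above them.

### B. Statics

The $i$-th cable applies the force $f_i=(f_i^h,f_i^z)=(T_i/L_i)(u_i,z_i)$, with tension $T_i>0$. A load of weight $W$ is in equilibrium when
$$\sum_i f_i^h=0,\qquad \sum_i f_i^z=W, \tag{1}$$
$$\sum_i b_i\times f_i^h=0,\qquad \sum_i\big(f_i^z\,b_i-h_i\,f_i^h\big)=0. \tag{2}$$

A *flight* is a $C^2$ motion of the carriers, defined for all $t\in\mathbb R$, that satisfies Assumption 2 and admits positive tensions satisfying (1)–(2). We also require that the $u_i$ be bounded and have bounded curvature, and that the ground speeds $|\dot u_i|$ lie between two positive constants. Periodicity is not required. Define
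$$\rho=\sup_{i,t}|u_i|,\qquad \kappa=\frac{\sup_{i,t}|\dot u_i|}{\inf_{i,t}|\dot u_i|},\qquad \frac1R=\sup_{i,t}\frac{|\dot u_i\times\ddot u_i|}{|\dot u_i|^3}.$$
In the Dubins airplane model used in [1], the limits on speed, bank and flight-path angle impose a lower bound on $R$.

### C. Cable clearance

Fix a pair $i\ne j$. Consider the plane through both hooks with gradient $\gamma=(h_i-h_j)\,b_{ij}/|b_{ij}|^2$, and call *level* the height above this plane. For $l\in\{i,j\}$, carrier $l$ is at level $\zeta_l=z_l-\gamma\cdot u_l$, which is positive by Assumption 2.

At level $s\in[0,\zeta_l]$, cable $l$ has horizontal position $b_l+s\,x_l$, where $x_l=u_l/\zeta_l$ is its *slope*. The horizontal gap between the two cables is therefore
$$b_{ij}+s\,x_{ij}(t). \tag{3}$$
They touch exactly when (3) vanishes for some $s\in[0,\min(\zeta_i,\zeta_j)]$.

A flight is **separated** if no two cables ever touch. It is **ordered** if for each pair there is a constant vector $\nu$ such that
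$$\nu\cdot b_{ij}>0,\qquad \nu\cdot x_{ij}(t)\ge0\quad\forall t. \tag{4}$$
In words, cable $i$ stays ahead of cable $j$ along $\nu$, and the two never lean toward each other in that direction. An ordered flight is separated, and it remains so when the cables are lengthened at will. The requirement that the gap never be shorter than at the hooks is the special case $\nu=b_{ij}$.

**Problem 1 (Airspace of untwisted non-stop flight).** Given the load and $R>0$, find the infimum of $\kappa\rho/R$ over all flights with turning radius $R$, over the separated ones, and over the ordered ones.

For carriers that share one constant ground speed, this index is simply $\rho/R$.

## III. Proposed Methodology

The lower bound is obtained in three steps. A carrier confined within $2R$ of its hook must revolve around it. Two carriers that revolve in the same sense without twisting cannot reach opposite sides of their hooks unless $\kappa\rho$ is large. If they never do, there is an instant at which all cables pull the load to one side.

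The first two lemmas concern a single curve. They are in the spirit of classical results on curves of bounded curvature [12], [13], and the value $3\pi/2+1$ below also occurs in the study of their reachable sets [14]. We prove the forms that we need.

### A. A confined carrier must revolve

**Lemma 1.** Let $u:\mathbb R\to\mathbb R^2$ be a $C^2$ curve parametrized by arc length, with curvature at most $1/R$ and $|u|\le\rho<2R$. Then $\rho\ge R$ and $|u|\ge2R-\rho$. Moreover, the azimuth $\alpha=\arg u$ is strictly monotone, with $|\alpha'|\ge1/\rho$.

*Proof.* Scale so that $R=1$. Let $\theta$ be the heading, so that $|\theta'|\le1$, and put $P=u\cdot u'$ and $J=u\times u'$. Then
$$P^2+J^2=|u|^2,\qquad P'=1-\theta'J\ge1-|u|,\qquad J'=\theta'P.$$
The function $Q=|u|^2-2|J|$ is Lipschitz. Since $(|u|^2)'=2P$ and $|J'|\le|P|$, it is nondecreasing on every interval where $P>0$. We claim that $\rho\ge1$ and that everywhere
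$$Q\le\rho^2-2\rho. \tag{5}$$

Suppose $P(s)>0$, and let $s^*\le\infty$ be the right end of the maximal interval around $s$ on which $P>0$. As we approach $s^*$, the radius $|u|$ increases to some $r\le\rho$, and $P\to0$. (If $s^*=\infty$, the latter holds because $P$ is integrable and Lipschitz.) If $r<1$, then $P'\ge1-r>0$ on $[s,s^*)$, which contradicts $P\to0$. Hence $1\le r\le\rho$. Since $|J|\to r$, we get $Q(s)\le r^2-2r\le\rho^2-2\rho$.

The case $P(s)<0$ follows by reversing the curve. If $P(s)=0$ and $|u(s)|\ge1$, then $Q=|u|^2-2|u|$ and the claim is immediate. If $P(s)=0$ and $|u(s)|<1$, then $P>0$ just after $s$, and the claim follows by continuity.

By (5), $2|J|\ge|u|^2+\rho(2-\rho)>0$. Using $|J|\le|u|$ gives $(|u|-\rho)(|u|-2+\rho)\le0$, hence $|u|\ge2-\rho$. Finally, $J$ has constant sign and
$$|\alpha'|=\frac{|J|}{|u|^2}\ge\frac12+\frac{2-\rho}{2\rho}=\frac1\rho.\qquad\blacksquare$$

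### B. Length needed to sweep more than half a turn

Define
$$\Lambda(\phi)=\begin{cases}2\phi,&0\le\phi\le\pi/2,\\ \phi+\pi/2-\cos\phi,&\pi/2\le\phi\le\pi,\end{cases}\qquad c=\frac{\Lambda(\pi)}{\pi}=\frac32+\frac1\pi=1.8183\ldots$$
The function $\Lambda$ is increasing and concave with $\Lambda(0)=0$, hence subadditive.

**Lemma 2.** Consider an arc of curvature at most $1/R$ that avoids the origin and has $\alpha'>0$. If its azimuth increases by at least $\pi+\phi$, with $0<\phi\le\pi$, then its length is at least $R\Lambda(\phi)$.

*Proof.* Let $R=1$. We first prove a scalar fact.

(∗) *If $\vartheta:[0,\ell]\to(-\pi,\pi)$ is 1-Lipschitz, with $\ell>0$, $\vartheta(0)=-\chi<0$ and $\int_0^\ell\sin\vartheta\ge0$, then $\ell\ge\Lambda(\chi)$.*

Indeed, $\vartheta$ must have a first zero $s_1$, and $s_1\ge\chi$. Since $|\vartheta'|\le1$,
$$-\int_0^{s_1}\sin\vartheta\ \ge\ \Big|\int_0^{s_1}\vartheta'\sin\vartheta\Big|=1-\cos\chi.$$
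After $s_1$ we have $\sin\vartheta(s_1+s)\le\sin\min(s,\pi/2)$. Recovering the deficit $1-\cos\chi$ thus takes a further length of at least $\chi$ if $\chi\le\pi/2$, and at least $\pi/2-\cos\chi$ otherwise. This proves (∗).

Now shorten and rotate the arc so that $\alpha$ runs from $0$ to $\pi+\phi$ over $[0,\ell]$. Since $\alpha'>0$, the heading has a continuous determination with $\theta-\alpha\in(0,\pi)$. Let $\alpha(s_0)=\pi$ and $\chi=\theta(s_0)-\pi\in(0,\pi)$.

The function $\vartheta(s)=\pi-\theta(s_0-s)$ on $[0,s_0]$ takes values in $(-\pi,\pi)$ and starts at $-\chi$. It has $\int\sin\vartheta=0$, because $u(0)$ and $u(s_0)$ are real. By (∗), $s_0\ge\Lambda(\chi)$. This suffices if $\chi\ge\phi$.

Otherwise, consider $\vartheta(s)=\theta(s_0+s)-\pi-\phi$ on $[0,\ell-s_0]$. It takes values in $(-\phi,\pi)$, starts at $-(\phi-\chi)$, and satisfies
$$\int\sin\vartheta=\operatorname{Im}\big[e^{-\mathrm i(\pi+\phi)}\big(u(\ell)-u(s_0)\big)\big]=|u(s_0)|\sin\phi\ge0.$$
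By (∗) and subadditivity, $\ell\ge\Lambda(\chi)+\Lambda(\phi-\chi)\ge\Lambda(\phi)$. ∎

### C. Two carriers revolving in the same sense

In this subsection and the next, we consider a flight with
$$k:=\kappa\rho/R<2,\qquad a:=2-k.$$
Lemma 1 applies to every carrier. Thus $k\ge1$, $|u_i|\ge aR$, and each azimuth $\alpha_i=\arg u_i$ is monotone with a rate bounded away from zero. Let $\omega_{ij}(t)\in[0,\pi]$ be the angle between $u_i$ and $u_j$.

**Lemma 3.** Let carriers $i$ and $j$ revolve in the same sense, and let $0\le\eta<\pi/2$. Suppose that, whenever $\omega_{ij}>\eta$, the vector $x_{ij}$ lies in a fixed set $\Sigma$ of one of two types:

- a closed half-plane whose boundary contains the origin, in which case set $\beta_0=\pi/2$;
- the complement of a closed ray issuing from the origin, in which case set $\beta_0=\pi$.

Then $\omega_{ij}\le\eta$ at some time. If moreover $\omega_{ij}\ge\pi-\eta$ at some time, there is $\phi\in(-2\eta,\beta_0]$ such that
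$$k(\phi+2\eta)\ge a(\pi+\phi), \tag{6}$$
$$k(\phi+2\eta)\ge\Lambda(\phi)\quad\text{if }\phi>0. \tag{7}$$

*Proof.* By reflection, assume that both azimuths increase. Let $I=(t_-,t_+)$ be a connected component of $\{t:\omega_{ij}>\eta\}$. Choose continuous determinations $A$ of $\alpha_i$ and $B$ of $\alpha_j+\pi$ with $|A-B|=\pi-\omega_{ij}<\pi$ on $I$. Since
$$x_{ij}=|x_i|e^{\mathrm iA}+|x_j|e^{\mathrm iB},$$
the vector $x_{ij}$ is nonzero on $I$ and has a continuous argument lying between $A$ and $B$. This argument varies by at most $2\beta_0$, because $x_{ij}\in\Sigma$. As $A$ and $B$ grow at rates bounded away from zero, $I$ is bounded. This proves the first claim, and also gives
$$\min(A,B)(t_+)-\max(A,B)(t_-)\le2\beta_0,\qquad |A-B|(t_\pm)=\pi-\eta. \tag{8}$$

Suppose now that $\omega_{ij}(t_0)\ge\pi-\eta$, and take the component containing $t_0$. Then $|A-B|(t_0)\le\eta$. Let $\beta_+$ be the increase over $[t_0,t_+]$ of whichever of $A,B$ is smaller at $t_+$. Let $\beta_-$ be the increase over $[t_-,t_0]$ of whichever is larger at $t_-$. By (8), $\beta_++\beta_-\le2\beta_0+\eta$. On each of the two intervals, the other azimuth increases by at least $\beta_\pm+\pi-2\eta$.

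Put $\beta=\min(\beta_+,\beta_-)>0$ and $\phi=\beta-2\eta\le\beta_0$. We have found a time interval in which one carrier sweeps the angle $\beta$ while the other sweeps at least $\pi+\phi$.

By Lemma 1, the first carrier travels a ground distance of at most $\rho\beta$. Hence the second travels at most $\kappa\rho\beta=Rk(\phi+2\eta)$. The second also stays at distance at least $aR$ from its hook, which gives (6). Lemma 2 gives (7). ∎

### D. Consequence of the load statics

**Lemma 4.** Let $0\le\eta<\pi/2$. It is impossible that every pair revolving in the same sense has both $\omega_{ij}<\pi-\eta$ at all times and $\omega_{ij}\le\eta$ at some time.

*Proof.* Suppose otherwise, and consider the group of carriers revolving in one given sense. Within it, the representative $\delta_{ij}(t)\in(-\pi,\pi)$ of $\alpha_i-\alpha_j$ modulo $2\pi$ is continuous.

For three members, $\delta_{ij}+\delta_{jl}+\delta_{li}$ is continuous with values in $2\pi\mathbb Z$, hence constant. At a time when $|\delta_{ij}|\le\eta$, its modulus is less than $2\pi$. So it vanishes identically.

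The azimuths of the group therefore admit continuous determinations with $\alpha_i-\alpha_j=\delta_{ij}$. Each of them is at distance less than $\pi/2$ from the continuous function $m=(\max_i\alpha_i+\min_i\alpha_i)/2$.

As $t\to\infty$, $m$ tends to $+\infty$ for the counterclockwise group and to $-\infty$ for the clockwise group. At some instant the two values agree modulo $2\pi$. (If one group is empty, take any instant.) At that instant every $u_i$, and hence every $f_i^h$, has a positive component along $e^{\mathrm im}$. This contradicts (1). ∎

**Proposition 1 (Lower bounds).** Under Assumptions 1 and 2, for any number of carriers:

1. every flight has $\kappa\rho\ge R$;
2. every ordered flight has $\kappa\rho\ge2R$;
3. every separated flight has $\kappa\rho\ge\left(\tfrac32+\tfrac1\pi\right)R-10D$.

*Proof.* Item 1 follows from Lemma 1.

*Ordered flights.* Suppose $k<2$. By (4), Lemma 3 applies to each pair revolving in the same sense, with $\eta=0$ and $\beta_0=\pi/2$. If $\omega_{ij}=\pi$ at some time, (7) gives $k\phi\ge2\phi$ with $\phi>0$, which is false. So each such pair has $\omega_{ij}<\pi$ always and $\omega_{ij}=0$ at some time. This contradicts Lemma 4.

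*Separated flights.* Suppose $p:=c-k>10D/R$. Then $k<1.82$ and $a=a_0+p$, where $a_0=2-c>0.18$. Set
$$\eta=\arcsin\frac{D}{aR}.$$
Since $\sin\eta<p/(10a)<0.1$, we have $\eta<p/(9.9a)$, and so
$$2k\eta<0.37\,p/a. \tag{9}$$

We check that $x_{ij}\notin\{-\lambda b_{ij}:\lambda\ge0\}$ whenever $\omega_{ij}>\eta$. If $x_{ij}=0$, then $\omega_{ij}=0$. If $x_{ij}=-b_{ij}/s$ with $s>0$, the gap (3) vanishes at level $s$. Separation then forces $s>\zeta_l$ for some $l\in\{i,j\}$, so $|sx_l|>|u_l|\ge aR$. The vectors $sx_i$ and $sx_j$ differ by at most $D$, hence $\omega_{ij}\le\eta$.

Thus Lemma 3 applies with $\beta_0=\pi$. By Lemma 4, some pair revolving in the same sense reaches $\omega_{ij}\ge\pi-\eta$. So (6)–(7) hold for some $\phi\in(-2\eta,\pi]$.

If $\phi\ge\pi/2$, then (7) and the concavity of $\Lambda$ give
$$2k\eta\ge\Lambda(\phi)-k\phi\ge\min(\pi a/2,\ \pi p).$$
However, $a>0.18$ and $a^2\ge4a_0p>0.72p$, so (9) gives $2k\eta<\min(0.52a,\ 2.06p)$. This is a contradiction.

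If $\phi<\pi/2$, then $a\phi\le2k\eta$. This follows from (7) when $\phi>0$ and is trivial otherwise. Since $k\ge a$, (6) yields
$$\pi a\le(k-a)\phi+2k\eta\le2k^2\eta/a.$$
With (9), this gives $a^3<0.215\,p$. But the AM–GM inequality applied to $a=\frac{a_0}2+\frac{a_0}2+p$ gives $a^3\ge\frac{27}4a_0^2\,p>0.218\,p$, again a contradiction. ∎

### E. Design of the internal forces

By Assumption 1, there are weights $w_i>0$ with $\sum w_i=1$ and $\sum w_ib_i=0$, and the matrix $C=\sum w_ib_ib_i^\top$ is positive definite. We need vectors $d_i\in\mathbb R^2$ such that
$$\sum_i w_id_i=0,\qquad\sum_i w_id_ib_i^\top=I_2,\qquad d_i\ne0,\qquad d_{ij}\cdot b_{ij}>0\quad(i\ne j). \tag{10}$$

If no $b_i$ vanishes, take $d_i=C^{-1}b_i$. If, say, $b_1=0$, take $d_1=-(1-w_1)v/w_1$ and $d_i=C^{-1}b_i+v$ for $i\ne1$. The two equalities in (10) then hold for every $v$, and the other conditions hold for small $v\ne0$.

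For a frequency $\xi>0$ and a *spread* $\mu\ge0$, let
$$S(t)=\mu I_2+\begin{bmatrix}\cos\xi t&\sin\xi t\\ \sin\xi t&-\cos\xi t\end{bmatrix}.$$
This matrix is symmetric with eigenvalues $\mu\pm1$. In complex notation, $Sd=\mu d+e^{\mathrm i\xi t}\bar d$. With $o=\sum_jw_jh_jd_j$ and parameters $\varepsilon,R_0>0$, we set
$$f_i^h=\varepsilon Ww_i\,Sd_i,\qquad f_i^z=Ww_i\big(1+\varepsilon\,d_i\cdot So\big),\qquad L_i=\frac{R_0}{\varepsilon|d_i|}, \tag{11}$$
and place the carriers at $(u_i,z_i)=L_if_i/|f_i|$.

The matrix $S$ acts as a uniform plane stress whose principal axes rotate. As in continuum mechanics, its symmetry balances the moment.

**Proposition 2 (Design).** Let Assumption 1 hold, and fix $\mu,\xi,R_0$. For all small $\varepsilon>0$, (11) defines a periodic flight on fixed-length cables. As $\varepsilon\to0$,
$$\kappa\to1,\qquad R\to R_0,\qquad\rho\to(1+\mu)R_0,$$
and all flight-path angles tend to zero. If $\mu>1$, the flight is ordered for all small $\varepsilon$.

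*Proof.* *Equilibrium.* Both equations in (1) follow from $\sum w_id_i=0$ and $\sum w_i=1$. By (10), $\sum_if_i^hb_i^\top=\varepsilon WS$ is symmetric, which is the first equation in (2). The second holds because
$$\sum_if_i^zb_i=\varepsilon W\Big(\sum_iw_ib_id_i^\top\Big)So=\varepsilon W\,So=\sum_ih_if_i^h.$$
For small $\varepsilon$ we have $f_i^z>0$ and $|u_i|/z_i=O(\varepsilon)$. So the tensions are positive and Assumption 2 holds.

*Ground tracks.* From (11),
$$u_i=\frac{R_0}{|d_i|}\,\frac{\mu d_i+e^{\mathrm i\xi t}\bar d_i}{\sqrt{\varepsilon^2|Sd_i|^2+(1+\varepsilon\,d_i\cdot So)^2}}.$$
The square root is periodic in $t$ and tends to $1$ in the $C^2$ norm. Hence $u_i$ converges in $C^2$ to a circle of radius $R_0$, flown at speed $\xi R_0$, whose center is at distance $\mu R_0$ from the origin. This gives the three limits. Since $L_i$ is constant, $|\dot z_i|\le|\dot u_i|\,|u_i|/z_i$, so the flight-path angles are $O(\varepsilon)$.

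*Order.* For a pair $i,j$ and $l\in\{i,j\}$, the slope is
$$x_l=\frac{f_l^h}{f_l^z-\gamma\cdot f_l^h}=\varepsilon Sd_l+O(\varepsilon^2),$$
uniformly in $t$. Therefore
$$d_{ij}\cdot x_{ij}\ge\varepsilon(\mu-1)|d_{ij}|^2-O(\varepsilon^2), \tag{12}$$
which is positive for $\mu>1$ and small $\varepsilon$. Together with (10), this is (4) with $\nu=d_{ij}$. ∎

Multiplying all the lengths by one factor rescales $R$ and $\rho$, and leaves $\kappa$, the forces and the slopes unchanged. Any prescribed $R$ can thus be met exactly. Combining Proposition 1 with Proposition 2, for $\mu=0$ and for $\mu\downarrow1$, gives the main conclusion.

**Result 1.** Under Assumptions 1 and 2, with the cable lengths free to be chosen, the following holds for every $n\ge3$ and every $R>0$.

| Class of flights | Infimum of $\kappa\rho/R$ |
|---|---|
| all (contact ignored) | exactly $1$ |
| ordered | exactly $2$ |
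| separated | between $\frac32+\frac1\pi-\frac{10D}{R}$ and $2$ |

## IV. Algorithm and Remarks

### A. Algorithm to generate ordered non-stop flights

**Algorithm 1.** *Input:* the hooks, the weight $W$, a turning radius and a cruise speed.

1. Find positive weights $w_i$ with $\sum w_i=1$ and $\sum w_ib_i=0$. Compute $C$, the $d_i$ and $o$.
2. Choose $\mu>1$ and $R_0>0$.
3. Decrease $\varepsilon$ until Assumption 2 holds, $d_{ij}\cdot x_{ij}>0$ over one period for all pairs, and $\kappa$ and $\rho/R$ are as close to $1$ and $1+\mu$ as desired.
4. Scale the lengths to obtain the turning radius, and choose $\xi$ to obtain the speed.
5. Output $(u_i,z_i)=L_if_i/|f_i|$.

Step 3 terminates by Proposition 2.

### B. Remarks on the parameters and hypotheses

*Remark 1 (Choice of the spread).* The term $\mu I_2$ contributes a constant internal force that splays the cables. By (12), the excess $\mu-1$ makes the gap between cables grow linearly with height. It costs about $(\mu-1)R$ of additional reach.

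*Remark 2 (Use of the order condition).* The proof of Proposition 1(2) uses only that each $x_{ij}$ stays in a closed half-plane bounded by a line through the origin. This is automatic if $x_{ij}$ traces an ellipse and the cables remain separated at all lengths. Indeed, an ellipse surrounding the origin would meet the ray directed along $-b_{ij}$.

### C. Orbits centered above the hooks

Let the hooks be at a common height. Then (1)–(2) impose homogeneous conditions on the horizontal forces and independent conditions on the vertical ones. The minimum-norm equilibrium used in [1] is therefore vertical, while the edge forces of [1] are horizontal and sinusoidal with zero mean. When the carriers are above the hooks, the resulting flights satisfy
$$f_i^z=Ww_i>0,\qquad x_i(t)=M_i\begin{bmatrix}\cos\xi t\\ \sin\xi t\end{bmatrix},\qquad\sum_iw_i=1,\qquad\sum_iw_iM_i=0. \tag{13}$$
The constant $2\times2$ matrices $M_i$ are invertible, since otherwise a carrier would stop.

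**Proposition 3.** Consider a separated flight of the form (13), with hooks at a common height and invertible $M_i$. Let $H=\min_{i,t}z_i$, and let $M_l$ have the largest spectral norm. Then the ellipse that cable $l$ traces at height $H$ above the hooks has minor semi-axis
$$H\sigma_{\min}(M_l)<3D.$$
In particular, for any given forces of this form, two cables collide if all the cables are long enough.

*Proof.* Let $\Delta=\max_{i,j}|\det M_{ij}|$ and $K=\sum_jw_j\det M_j$. The determinant is a quadratic form on $2\times2$ matrices, so (13) gives
$$\sum_jw_j\det(M_i-M_j)=\det M_i+K.$$
Thus $|\det M_i+K|\le\Delta$ for every $i$. Averaging with the weights $w_i$ gives $2|K|\le\Delta$, hence $|\det M_l|\le3\Delta/2$. For a pair attaining $\Delta$,
$$\sigma_{\min}(M_{ij})=\frac{\Delta}{\|M_{ij}\|}\ge\frac{\frac23|\det M_l|}{2\|M_l\|}=\frac{\sigma_{\min}(M_l)}3.$$
Set $s=|M_{ij}^{-1}b_{ij}|\le3D/\sigma_{\min}(M_l)$. Once per period, $(\cos\xi t,\sin\xi t)^\top=-M_{ij}^{-1}b_{ij}/s$, and the gap (3) then vanishes at level $s$. Separation requires $s>H$. ∎

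### D. Uniformly spaced hooks on a horizontal circle

In the symmetric case singled out in [1], the optimum is attained without any limit.

**Proposition 4.** Let $n\ge4$ be even, and let the hooks be at a common height with $b_i=re^{\mathrm i\theta_i}$ and $\theta_i=2\pi i/n$. For any $R>0$ and any common cable length $L>2R$, set
$$u_i=R\big(e^{\mathrm i\theta_i}+e^{\mathrm i(\xi t-\theta_i)}\big),\qquad z_i=\sqrt{L^2-|u_i|^2},\qquad f_i=\frac{W}{\sum_jz_j}\,(u_i,z_i). \tag{14}$$
This is an ordered flight with turning radius $R$, $\kappa=1$ and $\rho=2R$. At equal heights, no two cables are ever closer than their hooks.

*Proof.* Each $u_i$ runs at speed $\xi R$ on a circle of radius $R$ through the origin, so $\kappa=1$ and $\rho=2R$.

Opposite hooks have opposite $u_i$ and equal $z_i$. This gives (1) and the second equation in (2). The first equation in (2) follows from $\sum_ib_i\times u_i=rR\sum_i\sin(\xi t-2\theta_i)=0$.

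With the unit vector $q=e^{\mathrm i\xi t/2}$, we can write $u_i=(2R/r)(q\cdot b_i)\,q$. Hence $x_i=F(q\cdot b_i)\,q$, where $F$ is increasing because $y\mapsto y/\sqrt{L^2-y^2}$ is. It follows that
$$b_{ij}\cdot x_{ij}=(q\cdot b_i-q\cdot b_j)\big(F(q\cdot b_i)-F(q\cdot b_j)\big)\ge0.$$
So (4) holds with $\nu=b_{ij}$, and $|b_{ij}+sx_{ij}|\ge|b_{ij}|$ for all $s\ge0$. ∎

In (14), each carrier passes directly over its hook once per lap. At every instant, all the horizontal forces are parallel to one line, which turns at half the lap rate.

## V. Numerical Example

The following values come from the closed forms above. No simulation or experiment is reported.

Consider four hooks forming a horizontal square with diagonal $D=1$ m, centered on the vertical through the center of mass. With equal cables, the perimeter cycle and the two-color library of [1], the carriers fly circles centered above their hooks. Adjacent cables are mirror images in the vertical plane halfway between their hooks. They therefore collide as soon as the radius reaches half the side of the square, about $0.35$ m.

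Now take $R=40$ m, $L=200$ m and $\xi=0.375$ rad/s in (14). All four carriers have a constant ground speed of 15 m/s and fly between 183.3 m and 200 m above the hooks. Each tension stays between $0.260W$ and $0.261W$, and the cables never touch.

The reach is $\rho=80$ m. Among flights with this turning radius and a common constant ground speed, Proposition 1 shows that no ordered one has a smaller reach, and no separated one has a reach below 62.7 m.

## VI. Conclusions and Future Work

For hooks that surround the center of mass, and cables steeper than the hook-to-hook lines, non-stop carriers can hold a rigid load still while flying arbitrarily wide turns with no contact between cables. Keeping the cables ordered raises the best value of $\kappa\rho/R$ from $1$ to exactly $2$, independently of the hook geometry and of the number of carriers. When the turns are wide compared with the load, mere absence of contact already forces most of this increase.

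Two mathematical questions remain open. The first is the exact constant for separated flights as $R/D\to\infty$, which lies in $[3/2+1/\pi,\,2]$. The second is the best reach for a prescribed speed ratio $\kappa>1$. A physical implementation will also have to account for cable sag and drag, the shape of the load, and the size and aerodynamics of the aircraft.
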